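# THE PRICE OF AN UNKNOWN SEGMENTATION: NEAR-TIGHT NOISE THRESHOLDS FOR POLYNOMIAL MECHANISMS VIA A TWO-FAMILY REMEZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $n$ observations is produced by one of $k$ polynomials of fixed degree $p\ge1$, plus noise of size $\sigma$. The rule that selects the polynomial is unknown. The Colosseum of Mechanisms (CoM) fits such data by a sum of pointwise minima and attributes each observation to its winner. We ask how often the winner is $\delta$-far from the polynomial that produced the observation. Covariates are uniform on $[0,1]$ or standard Gaussian in any dimension, and the mechanisms need not be separated.

For Gaussian noise and $C\log n\le k\le n$, the minimax fraction of such errors is $\min\{1,k(k\sigma/\delta)^{1/p}\}$, up to powers of $\log n$ and an additive sampling term. A global CoM minimizer with a suitable power loss attains it. Given enough samples, the critical ratio $\delta/\sigma$ is therefore $k^{p+1}$, up to powers of $\log n$. A known segmentation needs at most $k^p$, while pairwise anti-concentration gives only $k^{2p}$.

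The upper bound rests on a Remez inequality for the differences of two families of polynomials, sharp up to logarithms. Its proof also bounds nondegenerate approximate tangencies of any order between bounded-degree polynomials, without the loss in the scale incurred by the previous higher-order bound.

## 1 INTRODUCTION

A multi-mechanism regression lets an unobserved label decide which function generates each response:

$$y_i=f_{s_i}(x_i)+\varepsilon_i,\qquad s_i\in\{1,\dots,k\},\qquad i=1,\dots,n. \tag{1}$$

The CoM framework (Anonymous, 2026) fits $K$ candidates without modeling the labels. With the discrepancy $|\cdot|^b$, $b\ge1$, its objective is

$$\ell(g_1,\dots,g_K):=\sum_{i=1}^n\min_{t\le K}|y_i-g_t(x_i)|^b. \tag{2}$$

Observation $i$ is then attributed to a candidate $\hat f_i$ that attains the inner minimum.

That paper shows that minimizing (2) is equivalent to searching all segmentations. It leaves open how close the result is to the truth. For the decay of assignment errors it points to the $K$-means analysis of Lu & Zhou (2016), where the decay is exponential in the signal-to-noise ratio. For unknown $k$ it recommends taking $K$ too large.

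We determine how strong a worst-case recovery guarantee can be for polynomial mechanisms, which include that paper's lines and parabolas. Our criterion is the *misattribution rate*

$$\operatorname{Mis}_\delta:=\frac1n\#\{i:\|\hat f_i-f_{s_i}\|\ge\delta\}, \tag{3}$$

where $\|\cdot\|$ is the $L^2$ norm under the covariate law $\mu$. It judges the parameters and the segmentation together, and it forgives confusion between nearly equal mechanisms.

A wrong candidate can explain an observation only where it passes close to the true mechanism. For one polynomial $u$ of degree at most $p$ and log-concave $\mu$, the inequality of Carbery & Wright (2001), which extends that of Remez (1936), gives

$$\mu\{|u|\le\tau\}\le Cp\,(\tau/\|u\|)^{1/p}. \tag{4}$$

With known labels there are $k$ differences to control, so a ratio $\delta/\sigma$ of order $k^p$ suffices. With unknown labels any candidate can impersonate any mechanism. For $K=k$, a union bound over the $k^2$ differences then asks for $k^{2p}$.

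The correct exponent is $p+1$. Theorem 2.2 shows that no estimator does better, even with independent Gaussian noise of known variance. Theorem 4.1 shows that global CoM minimizers achieve it. For $p\ge2$ the union bound is wasteful because (4) is tight only near a root of high multiplicity, and two families of polynomials cannot nearly touch to high order in $k^2$ different places. Theorem 3.3 makes this quantitative.

Earlier analyses of (2) answer other questions. Ding et al. (2024) study initialization and descent, and Lauer (2017) bounds prediction risk. Bako (2020) bounds the parameter error for switched linear systems in terms of the richness of the observed data. Yu et al. (2020) obtain nearly minimax rates for piecewise polynomials when the segmentation is known to consist of change points.

The closest mathematical work concerns tangencies of curves. Wolff (2000) bounded approximate tangencies of circles. Ellenberg et al. (2016) bounded exact tangencies of algebraic curves by lifting them to space. Zahl (2023) proved a bound of the form $\rho^{-\epsilon}K^{(q+1)/q}$ for order-$q$ tangency rectangles of length $\rho$ among $K$ curves. From these works we take the lift to derivatives, the use of polynomial partitioning, and the induction on the order.

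Our new step is the treatment of the partitioning surface. We average over translates of each lifted curve, as Guth (2010) does for lines, and travel alternately along two curves, in the spirit of Chow (1939). This permits a partition of arbitrary degree with no loss in the scale. We then carry the lower-order problem into the cells of that partition.

## 2 CONSTRUCTION OF CONFUSABLE MODELS

A small example shows the difficulty. Take the ten constant mechanisms $1,3,\dots,19$ on $[0,1]$ and the ten parabolas

$$g_t(x)=2000\,(x-t/10)^2,\qquad t=0,\dots,9.$$

On $[t/10,(t+1)/10)$ the parabola $g_t$ rises from $0$ to $20$, so it is always within $1$ of some constant. The constants, with noise at most $1$, can therefore produce data that the parabolas fit exactly. Yet every parabola is more than $149$ away from every constant in $L^2[0,1]$.

We work under three assumptions:

(A1) The $x_i$ are independent with law $\mu$, which is either uniform on $[0,1]$ (so $d=1$) or $N(0,I_d)$.

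(A2) Mechanisms and candidates are polynomials of degree at most $p$, where $p\ge1$. Each has $\nu:=\binom{d+p}{p}$ coefficients. The $f_j$ are nonrandom.

(A3) $k\le K\le n$ and $n\ge3$.

Constants $c,C>0$ depend only on $p$ unless stated otherwise. Write $\xi$ for the first coordinate of $x$, and $\kappa>0$ for the distance from $\xi^p$ to the polynomials in $\xi$ of lower degree. For two families $\mathcal F,\mathcal G$, the *confusion set* is

$$Z(\tau,\delta):=\{x:\ |f(x)-g(x)|\le\tau\text{ for some }f\in\mathcal F,\ g\in\mathcal G\text{ with }\|f-g\|\ge\delta\}. \tag{5}$$

**Proposition 2.1 (Bounded noise).** *Let $\mu$ be uniform and $k\le K$.*

1. *For all $\tau,\delta>0$ there are families of $k$ and $K$ polynomials of degree at most $p$ with $\mu(Z(\tau,\delta))\ge\min\{1,K(2\kappa k\tau/\delta)^{1/p}\}$.*
2. *For every $\sigma>0$ there is a model (1) with $|\varepsilon_i|\le\sigma$ in which, almost surely, (2) has a global minimizer with value $0$ and $\operatorname{Mis}_\delta=1$ at $\delta=2\kappa\sigma kK^p$. Each candidate wins exactly the observations in an interval of length $1/K$.*

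This minimizer passes every necessary test for global optimality. It also shows that overshooting can be costly. The error grows like $K^p$, and all candidates have the same expected share of the data, so their shares do not reveal which are surplus.

The noise in Proposition 2.1 depends on the covariate. The same obstruction survives under independent noise. In the *Gaussian-noise model* the triples $(x_i,s_i,\varepsilon_i)$ are i.i.d., the label is drawn from an arbitrary gate $\pi(\cdot\mid x_i)$, and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $(x_i,s_i)$. Define

$$\mathcal R:=\inf_{\hat f}\ \sup_{f_1,\dots,f_k,\ \pi}\mathbb E\operatorname{Mis}_\delta,\qquad \Phi:=k\,(k\sigma/\delta)^{1/p}. \tag{6}$$

The infimum is over all estimators that output one polynomial $\hat f_i$ per observation. They may be randomized and may know $k,p,\sigma,\delta$ and $\mu$.

**Theorem 2.2 (Lower bound for every estimator).** *Under (A1–3), if $k\ge8\lceil\log4n\rceil+6$, then*

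$$\mathcal R\ \ge\ \frac1{20}\min\Big\{1,\ \frac{c\,\Phi}{(\log n)^{3/2}}\Big\}. \tag{7}$$

*The bound also holds if labels are required to be deterministic functions of the covariate.*

The sample size enters (7) only through its logarithm. The reason is that a gate mixing closely spaced constants imitates a moving Gaussian mean to exponential accuracy. Both results are proved in Section A.

## 3 CONTACT ANALYSIS

We now show that no two families have a confusion set much larger than that of Proposition 2.1. In Sections 3.1 and 3.2, $\mathcal F$ and $\mathcal G$ are sets of univariate polynomials of degree at most $p$, with

$$|\mathcal F|\le M,\qquad|\mathcal G|\le K,\qquad1\le M\le K.$$

Here $M$ and $K$ may be real numbers. Put $L(M):=\log_2(2M)$.

### 3.1 Partition of Approximate Tangencies

For $1\le q\le p$ and $B\ge1$, let $\mathcal W_{q,B}$ be the compact set of polynomials $\sum_{j=0}^pw_jt^j$ with $\max_j|w_j|\le B$ and $|w_q|\ge1$. The condition $(f-g)(x+\cdot)\in\mathcal W_{q,B}$ describes a nondegenerate approximate tangency of order $q$ at $x$, rescaled to unit size.

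A *matching* is a measurable set $E\subseteq\mathbb R\times\mathcal F\times\mathcal G$ in which distinct triples with the same $x$ have different $f$ and different $g$. Its size $|E|$ is taken under Lebesgue measure times counting measure.

**Lemma 3.1 (Partition).** *Let $E$ be a matching with $(f-g)(x+\cdot)\in\mathcal W_{q,B}$ for all $(x,f,g)\in E$. For every real $D\ge1$ there are at most $CD^{q+1}$ measurable sets $E_i\subseteq E$ such that*

$$|E|\le CKD+2\sum_i|E_i|, \tag{8}$$

*and each $E_i$ involves fewer than $M/D^q$ members of $\mathcal F$ and fewer than $K/D^q$ members of $\mathcal G$. Here $C=C(p,B)$.*

At $D=M^{1/q}$ every $E_i$ is empty, which gives a counting bound.

**Corollary 3.2 (Tangencies with no loss in the scale).** *Let $\rho>0$, and let $\mathcal T\subseteq\mathbb R\times\mathcal F\times\mathcal G$ be a finite set of triples with $\rho^{-q}(f-g)(x+\rho\,\cdot)\in\mathcal W_{q,B}$. Suppose that any two triples sharing $f$ or sharing $g$ have abscissae at least $\rho$ apart. Then $|\mathcal T|\le C(p,B)\,KM^{1/q}$.*

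In this setting the factor $\rho^{-\epsilon}$ of Zahl (2023, Theorem 2.7) disappears. His theorem also treats rectangles touched by many curves, under a weaker nondegeneracy condition. For $q=2$, Pramanik et al. (2022) lose only a logarithm by counting lenses, and Janzer et al. (2024) removed the logarithm from the lens count. For $q\ge3$ we know of no earlier bound of order $K^{(q+1)/q}$ that is uniform in the scale.

### 3.2 From One Scale to All Scales

Counting tangencies at one scale does not measure the confusion set. In the opening example the curves meet at shallow crossings, and none of them are tangent. To treat all kinds of contact together, write

$$N_u(x,r):=\max_{1\le j\le p}\frac{|u^{(j)}(x)|}{j!}\,r^j.$$

Up to constants, this is the oscillation of $u$ within distance $r$ of $x$.

**Theorem 3.3 (Two-family Remez inequality).** *For all $\tau,R>0$,*

$$\big|\{x\in\mathbb R:\ |u(x)|\le\tau\text{ and }N_u(x,R)\ge M\tau\text{ for some }u\in\mathcal F-\mathcal G\}\big|\ \le\ C\,KR\,L(M)^{p-1}. \tag{9}$$

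No bound on the coefficients is needed, and neither family needs to be well spaced. The proof, in Section C, is an induction on the order of contact. Lemma 3.1 produces about $D^{q+1}$ problems of lower order, each with $K/D^q$ candidates and radius about $R/D$. The product of these three quantities is again $KR$.

### 3.3 From One Covariate to Many

Restricting to random ellipses transfers (9) to Gaussian space, with constants independent of the dimension.

**Corollary 3.4 (Size of the confusion set).** *Let $\mathcal F,\mathcal G$ contain at most $k$ and $K\ge k$ polynomials of degree at most $p$. For uniform $\mu$,*

$$\mu(Z(\tau,\delta))\le C\,K(k\tau/\delta)^{1/p}L(k)^{p-1}. \tag{10}$$

*For $\mu=N(0,I_d)$ and every $r\ge2$,*

$$\mu(Z(\tau,\delta))\le C\,K(k\tau/\delta)^{1/p}L(k)^{2p-1}r^{p/2}+kKe^{-r}. \tag{11}$$

A union bound in (4) carries the factor $Kk$. Corollary 3.4 replaces it with $Kk^{1/p}$, up to logarithms, and Proposition 2.1 shows that (10) is sharp apart from $L(k)^{p-1}$.

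## 4 MINIMAX CHARACTERIZATION

Call a measurable fit *admissible* if $\ell(g_1,\dots,g_K)\le\sum_i|\varepsilon_i|^b$. Since $K\ge k$, every global minimizer of (2) meets this inequality.

**Theorem 4.1 (Recovery by CoM).** *Assume (A1–3). Let the labels and noise depend arbitrarily on the covariates and on each other, with $\frac1n\sum_i\mathbb E|\varepsilon_i|^b\le\sigma_b^b$. Every admissible fit satisfies, for all $\tau,\delta>0$,*

$$\mathbb E\operatorname{Mis}_\delta\ \le\ C(\log n)^{3p}\,K\Big(\frac{k\tau}{\delta}\Big)^{1/p}+2\Big(\frac{\sigma_b}{\tau}\Big)^b+\frac{CK\nu\log^2n}{n}. \tag{12}$$

For the squared loss, fix $\eta\in(0,1)$ and take $\tau=\sigma_2/\sqrt\eta$. Then $\mathbb E\operatorname{Mis}_\delta\le4\eta$ as soon as

$$\delta\ge C\eta^{-p-1/2}(\log n)^{3p^2}\,\sigma_2\,kK^p\qquad\text{and}\qquad n\ge CK\nu\log^2n/\eta.$$

So the amplification $kK^p$ of Proposition 2.1 is the worst possible, up to logarithms. A higher power in the loss matches Theorem 2.2 at small error rates as well.

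**Corollary 4.2 (Minimax misattribution).** *Under the hypotheses of Theorem 2.2,*

$$\frac1{20}\min\Big\{1,\frac{c\,\Phi}{(\log n)^{3/2}}\Big\}\ \le\ \mathcal R\ \le\ C(\log n)^{3p+1}\,\Phi+\frac{Ck\nu\log^2n}{n}. \tag{13}$$

*Every admissible CoM fit with $K=k$ and $b=2\lceil\log n\rceil$ achieves the upper bound.*

Thus $\mathcal R$ equals $\min\{1,\Phi\}$ up to powers of $\log n$ whenever $\Phi\ge k\nu/n$. In this range, worst-case errors decay only as the power $-1/p$ of $\delta/\sigma$.

**Remark 4.3 (The value of the labels).** *Suppose the labels are revealed and each block is fitted separately. The proof of Theorem 4.1 then needs only the $k$ differences $f_j-g_j$, so (4) replaces the first term of (12) with $Ck(\tau/\delta)^{1/p}$. In the setting of Corollary 4.2, with a small sampling term, hiding the labels therefore raises the critical ratio $\delta/\sigma$ by at least a factor $k$, up to logarithms.*

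## 5 DISCUSSION

Leaving the segmentation unspecified has a statistical price, and for polynomial mechanisms CoM pays nearly the least possible. In the range of Corollary 4.2, no other discrepancy, optimizer or estimator improves the exponent $p+1$. An improvement requires more assumptions on the model.

Three limits remain. We have not determined the logarithmic factors, and we do not know whether (9) needs one for $p\ge2$. The lower bounds use closely spaced mechanisms, so a separation assumption may lower the exponent. Finally, Theorem 4.1 applies to fits with a small objective value. It gives no efficient way to find one and does not cover arbitrary stationary points.

## REFERENCES

Anonymous. Colosseum of Mechanisms: A unified framework for unsupervised multi-mechanism learning via quasi-gradient descent. Under review, 2026.

L. Bako. Analysis of the least sum-of-minimums estimator for switched systems. arXiv:2009.04213, 2020.

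S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen*, 117, 1939.

L. Ding, Z. Chen, X. Wang, and W. Yin. Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070, 2024.

J. S. Ellenberg, J. Solymosi, and J. Zahl. New bounds on curve tangencies and orthogonalities. *Discrete Analysis*, 2016.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

L. Guth. The endpoint case of the Bennett–Carbery–Tao multilinear Kakeya conjecture. *Acta Mathematica*, 205, 2010.

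L. Guth. A restriction estimate using polynomial partitioning. *Journal of the AMS*, 29, 2016.

L. Guth and N. H. Katz. On the Erdős distinct distances problem in the plane. *Annals of Mathematics*, 181, 2015.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

B. Janzer, O. Janzer, A. Methuku, and G. Nagy. Tight bounds for intersection-reverse sequences, edge-ordered graphs and applications. Preprint, 2024.

F. Lauer. Error bounds for piecewise smooth and switching regression. arXiv:1707.07938, 2017.

Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37, 2007.

M. Pramanik, T. Yang, and J. Zahl. A Furstenberg-type problem for circles, and a Kaufman-type restricted projection theorem in $\mathbb R^3$. Preprint, 2022.

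E. Remez. Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkow*, 13, 1936.

T. Wolff. Local smoothing type estimates on $L^p$ for large $p$. *Geometric and Functional Analysis*, 10, 2000.

Y. Yu, S. Chatterjee, and H. Xu. Localising change points in piecewise polynomials of general degrees. arXiv:2007.09910, 2020.

J. Zahl. On maximal functions associated to families of curves in the plane. arXiv:2307.05894, 2023.

## A PROOFS OF THE LOWER BOUNDS

**Proof of Proposition 2.1.** Put $a:=\delta/\kappa$ and

$$f_j:=(2j-1)\tau\quad(1\le j\le k),\qquad g_t(x):=a(x-t/K)^p\quad(0\le t<K).$$

Every pair has $\|f_j-g_t\|\ge\kappa a=\delta$. Every number in $[0,2k\tau]$ is within $\tau$ of some $f_j$. Hence $Z(\tau,\delta)$ contains an interval of length $\min\{1/K,(2k\tau/a)^{1/p}\}$ starting at each $t/K$. This proves part 1.

For part 2 take $\tau=\sigma$ and $\delta=2\kappa\sigma kK^p$, so that these intervals cover $[0,1]$. For $x_i\in[t/K,(t+1)/K)$, set $y_i:=g_t(x_i)$ and let $f_{s_i}$ be a nearest constant. Then $|\varepsilon_i|\le\sigma$ and $\ell(g)=0$. Distinct candidates agree at only finitely many points, so almost surely $g_t$ is the unique winner at each observation in its interval. □

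Theorem 2.2 uses the smoothing property of lattice Gaussians (Micciancio & Regev, 2007). We prove the form we need. Write $\phi_v$ for the density of $N(0,v)$.

**Lemma A.1.** *Let $m\ge1$ be an integer, $h:=m^{-1/2}$, $\theta\in\mathbb R$, and let $\Lambda$ be a translate of $h\mathbb Z$. Draw $z$ from $\{z\in\Lambda:|z-\theta|\le(2m+1)h\}$ with probabilities proportional to $\phi_1(z-\theta)$, and add independent $N(0,1)$ noise. The result is within $e^{-m}$ of $N(\theta,2)$ in total variation.*

*Proof.* Completing the square gives

$$h\sum_{z\in\Lambda}\phi_1(z-\theta)\phi_1(y-z)=\phi_2(y-\theta)\cdot h\sum_{z\in\Lambda}\phi_{1/2}\Big(z-\frac{y+\theta}2\Big).$$

By Poisson summation, the last factor differs from $1$ by at most $2\sum_{l\ge1}e^{-\pi^2l^2m}\le3e^{-\pi^2m}$. The terms on the left with $|z-\theta|>(2m+1)h$ have total integral at most $2\int_{2\sqrt m}^\infty\phi_1\le e^{-2m}$.

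The truncated sum is therefore within $3e^{-\pi^2m}+e^{-2m}\le e^{-m}$ of $\phi_2(\cdot-\theta)$ in $L^1$. Normalizing at most doubles this distance, and total variation is half the $L^1$ distance. □

**Proof of Theorem 2.2.** Rescale so that $\sigma=1$. Set

$$m:=\lceil\log4n\rceil,\quad h:=m^{-1/2},\quad a:=\frac{2\delta}\kappa,\quad T:=\Big\lfloor\frac{k-1}{4m+3}\Big\rfloor,\quad\omega:=\min\Big\{1,\ T\Big(\frac{kh}{2a}\Big)^{1/p}\Big\}.$$

Since $k\ge8m+6$, we have $T\ge ck/m$, and so $\omega\ge\min\{1,c\Phi/(\log n)^{3/2}\}$.

Cut the slab $\{0\le\xi<\omega\}$ into $T$ equal blocks, indexed by $0\le l<T$. On block $l$ put $\theta(x):=a(\xi-l\omega/T)^p$, which lies in $[0,kh/2]$. We define two models. Outside the slab both use the zero polynomial.

*Curved model.* The mechanisms are $0$ and $a(\xi-l\omega/T)^p+jh$ for $0\le l<T$ and integers $|j|\le2m+1$. There are at most $k$ of them. On block $l$, the gate selects $(l,j)$ with probability proportional to $\phi_1(jh)$.

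*Flat model.* The mechanisms are the constants $jh$ for integers $-(2m+1)\le j\le k/2+2m+1$. There are at most $k/2+4m+3\le k$ of them. In the slab, the gate selects among those within $(2m+1)h$ of $\theta(x)$, with probabilities proportional to $\phi_1(jh-\theta(x))$.

*Comparison.* By Lemma A.1, for $x$ in the slab both conditional laws of $y$ are within $e^{-m}$ of $N(\theta(x),2)$. Given all covariates, the two laws of the responses are thus within $2ne^{-m}\le1/2$ of each other.

Let $F_i$ be the event that $\hat f_i$ is at distance less than $\delta$ from the constants, and suppose $x_i$ is in the slab. In the curved model $f_{s_i}$ is at distance at least $\kappa a=2\delta$ from the constants, so $F_i$ forces an error. In the flat model its complement forces an error. The two conditional error probabilities therefore sum to at least $1/2$. The slab has mass at least $\omega/5$ under either design, so one model has $\mathbb E\operatorname{Mis}_\delta\ge\omega/20$.

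*Deterministic labels.* Cut the slab into thin slices and draw one independent uniform variable for each. At $x$, take the label to be the quantile of $\pi(\cdot\mid x)$ at the variable of its slice. Each realization is a deterministic rule. Averaged over realizations, the labels have their original conditional law unless two covariates share a slice. The probability of that event tends to zero with the slice width, so the supremum over deterministic rules obeys the same bound. □

## B PROOF OF THE PARTITION LEMMA

Constants in this section depend on $p$ and $B$. Write $Jh:=(h,h',\dots,h^{(q-1)})$ for a polynomial $h$. We use polynomial partitioning (Guth & Katz, 2015) in its form for densities (Guth, 2016):

(P) Let $W\ge0$ be integrable on $\mathbb R^{q+1}$ and let $S$ be a power of two. There is a nonzero polynomial $P$ of degree at most $CS^{1/(q+1)}$ such that $\{P\ne0\}$ is a union of $S$ disjoint open sets $O_i$ with $\int_{O_i}W=\frac1S\int W$.

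We call the $O_i$ cells. A path that avoids $\{P=0\}$ stays in one cell.

**Lemma B.1 (Boundedly many steps suffice).** *There is $n_0=n_0(p,B)$ such that, for each $w\in\mathcal W_{q,B}$, every $v\in[-1,1]^q$ is a sum of $n_0$ vectors of the form $\pm(Jw(t)-Jw(0))$ with $|t|\le1$.*

*Proof.* Fix $\bar w\in\mathcal W_{q,B}$. Its derivatives $\bar w',\dots,\bar w^{(q)}$ are nonzero and have distinct degrees, so they are linearly independent. Hence there are $\bar t_1,\dots,\bar t_q\in(-1,1)$ for which the vectors $(J\bar w)'(\bar t_j)$ form a basis of $\mathbb R^q$. Consider the map

$$(w,t_1,\dots,t_q)\longmapsto\Big(w,\ \sum_j\big(Jw(t_j)-Jw(\bar t_j)\big)\Big),$$

where $w$ ranges over all polynomials of degree at most $p$ and $t_j\in(-1,1)$. It sends $(\bar w,\bar t)$ to $(\bar w,0)$ and has invertible differential there.

By the inverse function theorem there is an integer $n_1$ such that, for all $w$ near $\bar w$, every vector in $[-1/n_1,1/n_1]^q$ is a sum of $2q$ vectors of the required form. Repeating that sum $n_1$ times reaches all of $[-1,1]^q$. Compactness of $\mathcal W_{q,B}$ gives a uniform bound, and shorter sums can be padded using $t=0$. □

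**Proof of Lemma 3.1.** Each difference $f-g$ occurring in $E$ is nonconstant and bounded by $B$ at its abscissae, so $|E|<\infty$. Let $B'$ bound $\|Jw(t)\|_\infty$ over $w\in\mathcal W_{q,B}$ and $|t|\le1$. Let $Q_1,Q_2,Q_3$ be the centered cubes in $\mathbb R^q$ with half-sides

$$\tfrac12,\qquad1+2n_0B',\qquad1+(2n_0+1)B'.$$

Apply (P), with $S$ chosen at the end, to

$$W(x,z):=\sum_{(f,g):\,(x,f,g)\in E}\mathbb 1\{z-Jf(x)\in Q_1\}.$$

Its integral is $|E|$. Write $\Delta:=S^{1/(q+1)}$.

*Few triples are cut.* For a polynomial $h$ of degree at most $p$ and $\zeta\in\mathbb R^q$, consider the translated lift

$$\gamma_{h,\zeta}(t):=(t,\ Jh(t)+\zeta).$$

The polynomial $(t,\zeta)\mapsto P(\gamma_{h,\zeta}(t))$ is nonzero and has degree at most $C\Delta$. So for almost every $\zeta$, the curve $\gamma_{h,\zeta}$ meets $\{P=0\}$ at most $C\Delta$ times and enters at most $C\Delta$ cells.

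Let $\beta_h(x)$ be the measure of the set of $\zeta\in Q_3$ for which $\gamma_{h,\zeta}$ meets $\{P=0\}$ over $[x-1,x+1]$. By Fubini's theorem, $\int\beta_h\le C\Delta$. Call a triple $(x,f,g)\in E$ *cut* if

$$\beta_f(x)+\beta_g(x)>\beta:=\frac1{2^{q+1}n_0}.$$

Because $E$ is a matching, the cut triples have measure at most

$$\frac1\beta\Big(\sum_{f\in\mathcal F}\int\beta_f+\sum_{g\in\mathcal G}\int\beta_g\Big)\le CK\Delta. \tag{14}$$

*An uncut triple lies mostly in one cell.* Fix an uncut triple and put $w:=(f-g)(x+\cdot)$. Let $\chi(\zeta)$ be the index of the cell containing $\gamma_{f,\zeta}(x)$, or $0$ if there is none. For $|t|\le1$, put $v_t:=Jw(t)-Jw(0)$. Then

$$\gamma_{f,\zeta}(x+t)=\gamma_{g,\zeta+Jw(t)}(x+t),\qquad\gamma_{g,\zeta+Jw(t)}(x)=\gamma_{f,\zeta+v_t}(x).$$

Thus going out along a translated lift of $f$ and returning along one of $g$ changes $\zeta$ by $v_t$. If $\zeta\in Q_2$, both translations lie in $Q_3$. Since the triple is uncut,

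$$\chi(\zeta)=\chi(\zeta+v_t)\ne0\quad\text{for all }\zeta\in Q_2\text{ outside a set of measure at most }\beta. \tag{15}$$

Fix $v\in[-1,1]^q$ and decompose it by Lemma B.1. Starting from $\zeta\in Q_1$, all partial sums stay in $Q_2$. Apply (15) at the start of each positive step and at the end of each negative step. This shows that $\chi(\zeta)=\chi(\zeta+v)\neq0$ outside a subset of $Q_1$ of measure at most $n_0\beta$.

Now integrate over $v$. Two independent uniform points of $Q_1$ have the same nonzero index with probability at least $1-2^qn_0\beta=1/2$. Hence some index $i\geq1$ occupies at least half of $Q_1$. Put the triple in $E_i$ for the least such $i$. By the definition of $W$,

$$|E_i|\le2\int_{O_i}W=2|E|/S. \tag{16}$$

*Most cells involve few polynomials.* If $f$ occurs in $E_i$, then $\gamma_{f,\zeta}$ enters $O_i$ for a set of $\zeta\in Q_3$ of measure at least $1/2$. The same holds for $g$, because $\gamma_{f,\zeta}(x)=\gamma_{g,\zeta+Jw(0)}(x)$. Integrating the number of cells entered over $\zeta\in Q_3$ shows that each polynomial occurs in at most $C_1\Delta$ of the sets $E_i$, for a constant $C_1\ge1$.

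Call $E_i$ *heavy* if it involves at least $M/D^q$ members of $\mathcal F$ or at least $K/D^q$ members of $\mathcal G$. At most $2C_1\Delta D^q$ sets are heavy. Choose $S$ to be the least power of two with $S^{q/(q+1)}\ge8C_1D^q$. Then $S\le CD^{q+1}$ and $\Delta\le CD$, and at most $S/4$ sets are heavy. By (16) their total measure is at most $|E|/2$. Together with (14),

$$|E|\le CKD+\tfrac12|E|+\sum_{i\text{ not heavy}}|E_i|.$$

Rearranging gives (8) for the sets that are not heavy. □

**Proof of Corollary 3.2.** Rescale so that $\rho=1$. There are $c\in(0,1)$ and $B''$, depending only on $p$ and $B$, such that $2w(t+\cdot)\in\mathcal W_{q,B''}$ whenever $w\in\mathcal W_{q,B}$ and $0\le t\le c$. Double all polynomials and thicken each abscissa $x$ to $[x,x+c]$. By the spacing hypothesis, this gives a matching of measure $c|\mathcal T|$. Apply Lemma 3.1 with $D=M^{1/q}$. Each $E_i$ involves fewer than one member of $\mathcal F$, so it is empty. □

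## C PROOF OF THE TWO-FAMILY REMEZ INEQUALITY

**Proof of Theorem 3.3.** Rescale so that $\tau=1$, and abbreviate $a_j:=|u^{(j)}(x)|/j!$. Call $x$ a *$(q,M,R)$-contact* of $u$ if $|u(x)|\le1$ and

$$a_jr^j=N_u(x,r)\ge M\quad\text{for some }r\in(0,R]\text{ and }1\le j\le q.$$

If index $j$ attains $N_u(x,r)$, then at every smaller radius its term still dominates all terms of higher index. We may therefore shrink $r$ until $N_u(x,r)=M$, with the maximum still attained at an index at most $q$.

We prove by induction on $q\le p$, for all families and all $M,K,R$ at once, that

$$\big|\{x:\ x\text{ is a }(q,M,R)\text{-contact of some }u\in\mathcal F-\mathcal G\}\big|\le C_qKR\,L(M)^{q-1}. \tag{17}$$

The case $q=p$ is the theorem.

*Base case.* A $(1,M,R)$-contact has $|u(x)|\le1$ and $|u'(x)|\ge M/R$. A nonconstant $u$ has at most $p$ intervals of monotonicity, so $\int_{\{|u|\le1\}}|u'|\le2p$. Each pair contributes at most $2pR/M$, and there are at most $MK$ pairs.

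*Two radii.* Let $q\ge2$. The induction hypothesis handles points that are $(q-1,M,R)$-contacts of some pair. For each remaining $x$, select the first pair $(f_x,g_x)$, in a fixed order, whose difference $u$ has a $(q,M,R)$-contact at $x$. There is $r_x\le R$ with

$$a_qr_x^q=N_u(x,r_x)=M.$$

Let $\rho_x$ be the least $\rho>0$ with $a_q\rho^q\ge\max\{1,a_1\rho,\dots,a_{q-1}\rho^{q-1}\}$, and put $A_x:=a_q\rho_x^q$. These quantities are semialgebraic in $x$, hence measurable. We have $\rho_x\le r_x$, $1\le A_x\le M$ and $N_u(x,\rho_x)=A_x$. Minimality of $\rho_x$ gives

$$A_x=1,\quad\text{or}\quad N_u(x,\rho_x)\text{ is also attained at an index }j<q. \tag{18}$$

*One dyadic class.* Fix $A\in\{1,2,4,\dots\}$ with $A\le M$, and $r\in\{R,R/2,R/4,\dots\}$. Let $E$ be the set of remaining points with $A\le A_x<2A$ and $r/2<r_x\le r$. Put

$$D:=(M/A)^{1/q}\ge1,\qquad\rho:=2r/D.$$

Since $\rho_x=r_x(A_x/M)^{1/q}$, we have $\rho/4\le\rho_x\le\rho$. Consequently $u(x+\rho\,\cdot)/A$ lies in $\mathcal W_{q,B}$ with $B=2\cdot4^p$.

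Apply Lemma 3.1 to the polynomials $f(\rho\,\cdot)/A$ and $g(\rho\,\cdot)/A$ at the abscissae $x/\rho$. Each abscissa has one selected pair, so the triples form a matching. Scaling back,

$$|E|\le CKD\rho+2\sum_i|E_i|.$$

There are at most $CD^{q+1}$ sets $E_i$. Each involves fewer than $M/D^q=A$ members of $\mathcal F$ and fewer than $K/D^q$ members of $\mathcal G$.

If $A=1$, all $E_i$ are empty. If $A\ge2$, then (18) makes every $x\in E_i$ a $(q-1,A,\rho)$-contact of its selected pair. Since $1\le A\le K/D^q$, the induction hypothesis applies to the subfamilies involved in $E_i$ and gives

$$|E_i|\le C_{q-1}\,(K/D^q)\,\rho\,L(M)^{q-2}.$$

In either case $|E|\le CKD\rho\,L(M)^{q-2}=2CKr\,L(M)^{q-2}$.

*Summation.* There are at most $L(M)$ values of $A$, and the values of $r$ sum to $2R$. This proves (17). □

## D PROOFS OF THE RECOVERY BOUNDS

**Proof of Corollary 3.4.** *Uniform design.* Put $R:=((p+1)k\tau/\delta)^{1/p}$. We may assume $R<1$, since otherwise (10) is trivial. Let $x\in[0,1]$, $|u(x)|\le\tau$ and $\|u\|\ge\delta$. Taylor's formula at $x$ gives some $j$ with $|u^{(j)}(x)|/j!\ge\delta/(p+1)>\tau$. Hence $j\ge1$ and

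$$N_u(x,R)\ge\delta R^p/(p+1)=k\tau.$$

Theorem 3.3 with $M=k$ gives (10).

*Gaussian design: a large derivative.* We use hypercontractivity (Janson, 1997, Chapter 5): a polynomial $h$ of degree at most $p$ in Gaussian variables satisfies $\|h\|_{L^r}\le(r-1)^{p/2}\|h\|_{L^2}$ for $r\ge2$.

Fix a difference $u$ with $\|u\|\ge\delta$, and let $u=\sum_{j=0}^pu_j$ be its Hermite decomposition. Set $\Theta:=2e\sqrt{p\cdot p!}\,r^{p/2}$ and choose $q$ to maximize $\Theta^q\|u_q\|$. Then

$$\|u_q\|\ge4\lambda,\quad\text{where }\lambda:=\frac{\delta\,\Theta^{-p}}{4\sqrt{p+1}},\qquad\text{and}\qquad\|u_j\|\le\|u_q\|/\Theta\quad(j>q).$$

The constant tensor $\nabla^qu_q$ has Frobenius norm $\sqrt{q!}\,\|u_q\|$. The remainder $Y:=\|\nabla^q\sum_{j>q}u_j\|_F^2$ satisfies

$$\mathbb EY=\sum_{j>q}\frac{j!}{(j-q)!}\|u_j\|^2\le\frac{p\cdot p!}{\Theta^2}\|u_q\|^2.$$

Hypercontractivity applied to each entry, with Minkowski's inequality, gives $\|Y\|_{L^{r/2}}\le r^p\,\mathbb EY$. By Markov's inequality, $\mu\{Y>\|u_q\|^2/4\}\le e^{-r}$. Outside this event $\|\nabla^qu(x)\|_F\ge2\lambda$.

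Remove these events for all pairs, at total cost $kKe^{-r}$, and let $Z'$ be what remains of $Z(\tau,\delta)$. We may assume $\tau<\lambda$, since otherwise (11) is trivial. Every $x\in Z'$ then has a difference $u$ and an order $q\ge1$ with $|u(x)|\le\tau$ and $\|\nabla^qu(x)\|_F\ge2\lambda$.

*Restriction to ellipses.* Let $X,V$ be independent with law $\mu$. Put $X_t:=X\cos t+V\sin t$ and $U(t):=u(X_t)$. Define the random set

$$H:=\{t:\ |U(t)|\le\tau\text{ and }|U^{(q)}(t)|\ge\lambda\text{ for some }u\in\mathcal F-\mathcal G,\ 1\le q\le p\}.$$

Condition on $X=x\in Z'$ and take its $u$ and $q$. Then $U^{(q)}(0)$ is a polynomial in $V$ with leading homogeneous part $\nabla^qu(x)[V,\dots,V]$. Its $L^2$ norm is therefore at least $\sqrt{q!}\,\|\nabla^qu(x)\|_F\ge2\lambda$. By hypercontractivity in $L^4$ and the Paley–Zygmund inequality, $|U^{(q)}(0)|\ge\lambda$ with probability at least $\frac9{16}9^{-p}$. Since $(X_t)$ is stationary,

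$$c\,\mu(Z')\le\mathbb P(0\in H)=\mathbb E\,|H\cap[0,1]|. \tag{19}$$

Now fix $X,V$ and substitute $z=\tan(t/2)$. For each $h\in\mathcal F\cup\mathcal G$, the function $\tilde h(z):=(1+z^2)^ph(X_t)$ is a polynomial of degree at most $2p$. At $t\in H\cap[0,1]$, the chain rule gives a difference $\tilde u$ with

$$|\tilde u(z)|\le2^p\tau,\qquad\max_{0\le j\le p}|\tilde u^{(j)}(z)|/j!\ge c_1\lambda,$$

where $c_1>0$ depends only on $p$.

Put $R:=(2^pk\tau/(c_1\lambda))^{1/p}\le C(k\tau/\delta)^{1/p}r^{p/2}$. Again we may assume $R<1$. The maximum above is then attained at some $j\ge1$, so $N_{\tilde u}(z,R)\ge k\,2^p\tau$. Theorem 3.3 in degree $2p$, together with $dt\le2\,dz$, gives $|H\cap[0,1]|\le CKR\,L(k)^{2p-1}$. Substituting into (19) proves (11). □

**Proof of Theorem 4.1.** For candidates $g=(g_1,\dots,g_K)$, let $Z_g$ be the set $Z(2\tau,\delta)$ formed with the true mechanisms. Corollary 3.4, with $r=3\log n$ in the Gaussian case, gives for every $g$

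$$\mu(Z_g)\le C(\log n)^{3p}K(k\tau/\delta)^{1/p}+1/n. \tag{20}$$

If $|\varepsilon_i|\le\tau$ and $|y_i-\hat f_i(x_i)|\le\tau$, an error at $i$ implies $x_i\in Z_g$. By admissibility, each of these two conditions fails for at most $\tau^{-b}\sum_i|\varepsilon_i|^b$ indices. Writing $\mu_n$ for the empirical law of the covariates,

$$\mathbb E\operatorname{Mis}_\delta\le\mathbb E\sup_g\mu_n(Z_g)+2(\sigma_b/\tau)^b. \tag{21}$$

A class of sets with $v$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree at most $D$, has VC dimension at most $2v\log_2(8eDs)$ (Goldberg & Jerrum, 1995). Here $v=K\nu$, $s=2kK$ and $D=2p+2$. So the class $\{Z_g\}$ has VC dimension $V\le CK\nu\log n$.

The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) and Sauer's lemma give, with probability at least $1-1/n$ and simultaneously for all $g$,

$$\mu_n(Z_g)-\mu(Z_g)\le\sqrt{\alpha\,\mu_n(Z_g)},\qquad\alpha:=\frac{4\big(V\log(2n+1)+\log4n\big)}n.$$

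On that event $\mu_n(Z_g)\le2\mu(Z_g)+\alpha$. Combining this with (20) and (21) proves (12). □

**Proof of Corollary 4.2.** The lower bound is Theorem 2.2. For the upper bound take $K=k$ and $b=2\lceil\log n\rceil$. Gaussian noise allows $\sigma_b=\sigma\sqrt b$. With $\tau=e\sigma\sqrt b$, the middle term of (12) is at most $2n^{-2}$ and the first is at most $C(\log n)^{3p+1}\Phi$. □
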